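\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathcal{N}}
\def\K{\mathcal{K}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\HH{\mathcal{H}}
\def\M{\mathbf{M}}
\def\Q{\mathbf{Q}}
\def\E{\mathbf{E}}
\def\PP{\mathbf{P}}
\def\e{\varepsilon}
\def\supp{\operatorname{supp}}
\def\osc{\operatorname{osc}}

\begin{document}

\title{Local universality for matrix models with fractional Brownian potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider unitary invariant ensembles whose potential is the sum of a sample of fractional Brownian motion of index $H\in(0,1)$ and a deterministic confining function whose H\"older and growth exponents exceed $H$. The limiting spectrum is almost surely a Cantor set of dimension $H$. Two models built on the same sample have the same limiting eigenvalue distribution on the common part of their spectra. Our main result is that the correlation functions, seen from a uniformly chosen eigenvalue on the scale $n^{-1/H}$, converge in probability to a limit that depends only on $H$. The limit is a determinantal process in a random environment $b$. Its kernel is the reproducing kernel of the space of all entire functions of order less than one in $L_2(e^{-b})$.
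\end{abstract}

\section{Introduction}\label{sec:1}

A matrix model with potential $V$ is the law $Z^{-1}\exp\{-n\operatorname{Tr}V(M)\}\,dM$ on Hermitian matrices of size $n$. Its eigenvalues form a determinantal process with correlation functions
\[
R^{(n)}_l(\lambda_1,\dots,\lambda_l)=\det\{K_n(\lambda_i,\lambda_j)\}_{i,j=1}^l ,
\]
where $K_n$ is the kernel of the orthogonal projection of $L_2(\R)$ onto $\{Pe^{-nV/2}:\deg P<n\}$. For $\tau>0$ let $\N_\tau$ be the minimizer of
\begin{equation}\label{energy}
\mathcal E(\nu)=-\iint\log|\lambda-\lambda'|\,\nu(d\lambda)\nu(d\lambda')+\int V\,d\nu
\end{equation}
among positive measures of mass $\tau$, and let $\sigma_\tau$ be its support. For a confining H\"older potential the normalized counting measure of the eigenvalues tends to $\N=\N_1$, the Integrated Density of States (IDS) \cite{BPS,Jo98}. We write $\sigma=\sigma_1$.

The local theory requires much more regularity than the global one. In the bulk the rescaled kernel tends to the sine kernel \cite{PS,DKMVZ}. Levin and Lubinsky \cite{LL} proved this assuming essentially that $V'$ is continuous, and that the density of $\N$ is positive and continuous, near the given point. At a double zero of the density, where a gap opens, the limit is governed by the Painlev\'e II equation. This was shown for analytic potentials in \cite{BI,CK}, and for even potentials with finitely many derivatives by Shcherbina \cite{Sh}. Such points are exceptional: a generic potential of class $C^{2,\alpha}$ has a regular IDS supported on finitely many intervals \cite{CF}.

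Our starting point is the paper \cite{Sh}. The model there is defined for H\"older potentials, while six derivatives are used to analyze the opening of a single gap, and the question of how much smoothness is needed is raised. We ask what the local regime is for a typical potential that is \emph{only} H\"older, taking the Gaussian meaning of the word ``typical''. It turns out that gaps are then open at every scale, so that there is no bulk in the usual sense. Nevertheless a local limit exists and is universal, with one universality class for each H\"older index.

The closest earlier result concerns the weakly confining potential $|\lambda|^H$, $H<1$. At the single point $\lambda=0$ it has a limit on the scale $n^{-1/H}$ that differs from the sine process and is tied to an indeterminate moment problem \cite{CWK,KM,CKM}. That limit involves a vanishing fraction of the eigenvalues, whereas below a similar mechanism governs almost all of them. For a fixed orthogonality measure, scaling limits of the kernel are characterized through tangent measures in \cite{ELW}. That theory does not cover the varying weights $e^{-nV}$. The dimension $H$ has an analogue in the inviscid Burgers equation with fractional Brownian data \cite{Si,Mol}, and the local structure of fractional Brownian motion at its maximum is studied in \cite{Mo}. We know of no earlier local limit theorem at a typical eigenvalue of a matrix model with a singular IDS.

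We assume the following.
\begin{description}
\item[C1.] \textit{$V=W+B$, where $B$ is fractional Brownian motion (fBm) on $\R$ of index $H\in(0,1)$, that is, the continuous centered Gaussian process with $B(0)=0$ and $\E(B(s)-B(t))^2=|s-t|^{2H}$.}
\item[C2.] \textit{$W$ is not random. For some $\alpha\in(H,1]$ it is H\"older of exponent $\alpha$ on bounded intervals, and $W(\lambda)\ge c|\lambda|^\alpha-C$ with $c>0$.}
\end{description}
The sample $B$ is drawn first and does not depend on $n$. The symbols $\PP$ and $\E$ refer to $B$, so $K_n$, $\N_\tau$ and $\sigma_\tau$ are random. The simplest example is the Gaussian potential $\lambda^2/2$ plus a Brownian motion.

\begin{theorem}\label{thm:1}
Assume C1--C2 and fix $\tau,\tau'>0$. Almost surely the following holds.
\begin{enumerate}
\item[(i)] $\sigma_\tau$ is a Cantor set of Hausdorff and box dimension $H$, and $\N_\tau$ is singular continuous.
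\item[(ii)] Let $W'$ be a second fixed function satisfying C2. Let $\N'$ be the minimizer of mass $\tau'$ for the potential $W'+B$, with the same $B$, and let $\sigma'$ be its support. Then $\N_\tau$ and $\N'$ coincide on $\sigma_\tau\cap\sigma'$. In particular, if $\tau<\tau'$, then $\N_\tau$ is the restriction of $\N_{\tau'}$ to $\sigma_\tau$.
\end{enumerate}
\end{theorem}

Part (ii) says that the eigenvalue gas is incompressible. For a smooth potential, additional mass raises the density on the old spectrum. Here all of it goes to new spectrum.

To describe the local limit, let $b$ be a continuous real function with $b(t)=O(|t|^a)$ at infinity for some $a<1$, and put
\[
\HH(b)=\Big\{F\text{ entire of order less than }1:\ \int_\R|F(t)|^2e^{-b(t)}dt<\infty\Big\}.
\]
This is a reproducing kernel Hilbert space (Lemma \ref{lem:ker}). Let $\K_b(s,t)$ be the kernel of the orthogonal projection of $L_2(\R)$ onto $e^{-b/2}\HH(b)$. Our main result is the next theorem.

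\begin{theorem}\label{thm:2}
For every $H\in(0,1)$ there is a $\sigma$-finite measure $\M_H$ on such functions $b$, depending only on $H$, for which $\PP_H(db)=\K_b(0,0)\M_H(db)$ is a probability measure and the following holds under C1--C2.
\begin{enumerate}
\item[(i)] For every interval $J\subset\R$ (possibly $J=\R$), every $l\ge1$ and every continuous compactly supported $f$ on $\R^l$,
\begin{multline}\label{main}
\frac1n\int_Jd\lambda\int_{\R^l}f(t)\,n^{-l/H}R^{(n)}_{l+1}\Big(\lambda,\lambda+\frac{t_1}{n^{1/H}},\dots,\lambda+\frac{t_l}{n^{1/H}}\Big)dt\\
\longrightarrow\ \N(J)\int\M_H(db)\int_{\R^l}f(t)\det\{\K_b(t_i,t_j)\}_{i,j=0}^l\,dt
\end{multline}
in probability as $n\to\infty$. Here $t_0=0$.
\item[(ii)] If $\lambda$ is a uniformly chosen eigenvalue, then the law of $t\mapsto n\big(V(\lambda+tn^{-1/H})-V(\lambda)\big)$, averaged over $B$, converges weakly to $\PP_H$.
\item[(iii)] Under $\PP_H$, as $L\to\infty$, the quantity $L^{-H}\int_{-L}^L\K_b(t,t)dt$ converges in law to a random variable with values in $(0,\infty)$.
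\end{enumerate}
\end{theorem}

Thus the neighbors of a typical eigenvalue are obtained by drawing $b$ from $\PP_H$ and then drawing the determinantal process with kernel
\[
\K_b^!(s,t)=\K_b(s,t)-\K_b(s,0)\K_b(0,t)/\K_b(0,0).
\]
By (iii) this process has of order $L^H$ points in $[-L,L]$. It therefore differs from the sine process, and different values of $H$ give different limits.

\begin{corollary}\label{cor:1}
Assume C1--C2 and fix $s>0$. Given $B$, let $E_n(s)$ be the expected fraction of eigenvalues $\lambda$ for which $(\lambda,\lambda+sn^{-1/H}]$ contains no eigenvalue. Then, in probability,
\[
E_n(s)\to\int\det(I-\K^!_b)_{L_2[0,s]}\ \PP_H(db).
\]
\end{corollary}

\begin{remark}
Some averaging over $\lambda$ in (\ref{main}) is natural, since almost every fixed $\lambda$ lies in a gap. The measure $\M_H$ is constructed as a limit in Proposition \ref{pro:lim}. It is translation invariant and self-similar, but we have no closed formula for it. We treat only the unitary symmetry class and obtain no rate of convergence.
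\end{remark}

The main difficulty is that eigenvalues sit at exceptional points of $B$, which are selected by a nonlocal variational problem. Two observations overcome it. First, the condition that a subharmonic function touches the potential from below at a given point is a convex condition on the potential, so Gaussian concentration survives conditioning on it. Second, the equilibrium measures compatible with a given piece of the potential form a precompact family in total variation. Together these give a law of large numbers that is uniform over everything happening at larger scales.

Section \ref{sec:2} derives the theorems from five lemmas. Four of these are proved in Section \ref{sec:3}. The remaining one is pure potential theory and is proved in the Appendix, together with the facts on fBm that we use.

\section{Proofs of Theorems \ref{thm:1}, \ref{thm:2}}\label{sec:2}

Put $\gamma=(1-H)/H$. Fix $0<\eta<H<a<1$ with $a\le\alpha$ and $a\gamma<1$, and put $p=\gamma+1/a$. A truncation carried out in the Appendix allows us to assume that
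\begin{equation}\label{W}
|W(x)-W(y)|\le C|x-y|^a,\qquad W(x)\ge c|x|^a-C\qquad(x,y\in\R).
\end{equation}
We use the seminorm
\[
\|b\|=\sup_{x\ne y}\frac{|b(x)-b(y)|}{|x-y|^\eta(1+|x|+|y|)^{a-\eta}},
\]
which is almost surely finite for $B$ and $V$. We write $|A|$ for Lebesgue measure, $\osc h=\sup h-\inf h$, and $\M[F;A]=\int_AF\,d\M$.

\medskip\noindent\textit{Equilibrium pairs.}
A subharmonic function $v\not\equiv-\infty$ on $\C$ is a \emph{minorant} of $b$ if $v\le b$ on $\R$ and $v(z)\le C(1+|z|)^{a'}$ for some $a'<1$. We call $(b,u)$ an \emph{equilibrium pair} if $\|b\|<\infty$, $u$ is a minorant of $b$, and $\mu=\Delta u/4\pi$ is supported on $\{x\in\R:u(x)=b(x)\}$. For such a pair we write $w=b-u\ge0$ on $\R$, and $w_0=w(0)$.

\begin{lemma}\label{lem:pot}
Let $(b,u)$ be an equilibrium pair.
\begin{enumerate}
\item[(i)] For $x\in\R$, $\rho>0$ and $z,z'\in\C$,
\begin{gather*}
\mu([x-\rho,x+\rho])\le C\|b\|\rho^\eta(1+|x|+\rho)^{a-\eta},\\
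u(z)-u(z')=2\int\log\Big|\frac{z-t}{z'-t}\Big|\,\mu(dt)\le C\|b\|\,|z-z'|^\eta(1+|z|+|z'|)^{a-\eta}.
\end{gather*}
\item[(ii)] The function $b$ has a largest minorant $u^*$. The pair $(b,u^*)$ is an equilibrium pair, and its measure satisfies $\mu^*\ge\mu$.
\item[(iii)] If $(b',u')$ is an equilibrium pair with $b'=b$ on $[-2,2]$, then
$|\mu-\mu'|([0,1])\le C\max_{|z|\le2}|u-u'|$.
\end{enumerate}
\end{lemma}

The basic example is $(V,u_V)$, where $u_V(z)=2\int\log|z-t|\,\N_\tau(dt)+\ell_V$ with the appropriate constant $\ell_V$ \cite[Chapter I]{ST}. By the maximum principle, $u_V$ is the largest minorant of $V$ that is at most $2\tau\log|z|+O(1)$ at infinity. This property, and comparison with the Green function of $[-1,1]$, give
\begin{equation}\label{uV}
\inf h\le u_{V+h}-u_V\le\sup h,\qquad u_V(\lambda)\le\max_{[-1,1]}V+2\tau\log(1+2|\lambda|)
\end{equation}
for bounded continuous $h$. We put $U=V-u_V$.

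Let $\Omega$ be the set of equilibrium pairs $\omega=(b,u)$ with $b(0)=0$, with the topology of locally uniform convergence. By Lemma \ref{lem:pot}(i) the sets $\Omega_M=\{\|b\|\le M,\ w_0\le M\}$ are compact, and $\mu$ has no atoms and depends continuously on $\omega$ in the vague topology. Define
\[
\theta_x(b,u)=\big(b(x+\cdot)-b(x),\,u(x+\cdot)-b(x)\big),\qquad S_r(b,u)=\big(r^{-H}b(r\,\cdot),\,r^{-H}u(r\,\cdot)\big).
\]
The same symbols denote the actions on $b$ alone. Our main object is the $\sigma$-finite measure on $\Omega$ given by
\begin{equation}\label{Mr}
\M_r[F]=r^{H-1}\,\E\int_\R F\big(S_r\theta_\lambda(V,u_V)\big)\,d\lambda .
\end{equation}
It is $\theta$-invariant, and by a change of variables and Fubini's theorem
\begin{equation}\label{Mr2}
\begin{gathered}
\M_{Lr}[F]=L^{H-1}\M_r[F\circ S_L],\\
\M_r\Big[\int_0^1F(\theta_x\omega)\,\mu(dx)\Big]=\E\int F\big(S_r\theta_\lambda(V,u_V)\big)\,\N_\tau(d\lambda).
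\end{gathered}
\end{equation}
In particular $\M_r[\mu([0,1])]=\tau$. When convenient we regard $\M_r$ as a measure on the pairs $(B,\lambda)$, and write $\beta=S_r\theta_\lambda B$ for the Gaussian part of $b$. By (\ref{W}), $\|b-\beta\|\le Cr^{a-H}$.

The next lemma shows that a bound on the distribution of $w_0$ controls the whole environment.

\begin{lemma}\label{lem:tr}
Let $0<r\le1$ and let $\M$ be a constant multiple of $\M_r$ such that
\begin{equation}\label{hyp}
\M(w_0\le A)\le C_0A^\gamma(1+Ar^H)^{1/a}\qquad\text{for all }A\ge1.
\end{equation}
Then the following bounds hold for $A\ge1$ and $s\ge0$. Their constants may depend on $C_0$, but not on $r$ or on the multiple.
\begin{enumerate}
\item[(i)] $\M(w_0\le A,\ \|b\|>s)\le CA^pe^{-cs^2}$.
\item[(ii)] $\M(w_0\le A,\ \beta\in E)\le CA^pe^{-cs^2}+C_{A,s}\PP(B\in E)^{1/2}$ for Borel sets $E\subset C[-2,2]$.
\item[(iii)] $\M(w_0\le A,\ b\ge-A\text{ on }[-L,L])\le\epsilon_A(L)$ whenever $L\ge2$ and $L^ar^H\le1$, where $\epsilon_A(L)\to0$ as $L\to\infty$.
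\end{enumerate}
\end{lemma}

We say that measures on $\Omega$ \emph{converge} if their integrals converge for every bounded continuous $F$ that vanishes when $w_0$ is large. Put
\[
\Lambda_C=e^{C(1+\|b\|)}\,\mathbf 1\{w_0\le e^{C(1+\|b\|)}\}.
\]
By Lemma \ref{lem:tr}(i), for every $C$ and uniformly over the measures of that lemma,
\begin{equation}\label{UI}
\M[\Lambda_C]\le C',\qquad \M[\Lambda_C;\Omega\setminus\Omega_M]\to0\quad(M\to\infty).
\end{equation}
By Prokhorov's theorem, every sequence dominated by such measures has a convergent subsequence, and the convergence extends to continuous $F$ with $|F|\le\Lambda_C$. By Lemma \ref{lem:pot}(i), a bound by some $\Lambda_C$ holds for the translates $F\circ\theta_x$ of test functions, for $\mu(I)$ with $I$ bounded, and for the indicator that $\supp\mu$ meets $I$.

Suppose that $r\to0$ along the sequence. The limit then satisfies (i) and (ii), with $w_0<A$ and with $b$ in place of $\beta$. This follows by passing to the limit on open sets and using outer regularity of the law of $B$. In the same way (iii) gives, for the limit,
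\begin{equation}\label{nondeg}
\inf b=-\infty\quad\text{and}\quad\mu\ne0\qquad\text{almost everywhere.}
\end{equation}
The second assertion follows from the first, because $u$ is constant when $\mu=0$.

\begin{proposition}\label{pro:vol}
Let $\mathcal V(\delta)=\E|\{\lambda:U(\lambda)\le\delta\}|$. Then $\mathcal V(\delta)\le C_0\delta^\gamma(1+\delta)^{1/a}$ for all $\delta>0$. Consequently every $\M_r$ with $r\le1$ satisfies (\ref{hyp}).
\end{proposition}

\begin{proof}
Note that $\M_r(w_0\le A)=r^{H-1}\mathcal V(Ar^H)$ and $H\gamma=1-H$, so the second assertion follows from the first. For $H<a'<a$ the variable $\sup|B(\lambda)|(1+|\lambda|)^{-a'}$ has all moments. Hence (\ref{W}) and (\ref{uV}) give
\begin{equation}\label{diam}
\E\max\{|\lambda|:U(\lambda)\le\delta\}\le C(1+\delta)^{1/a}.
\end{equation}
So $\Phi(\delta)=\mathcal V(\delta)\delta^{-\gamma}(1+\delta)^{-1/a}$ is bounded on every half-line $[\delta_0,\infty)$ with $\delta_0>0$.

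Suppose that $\Phi$ is unbounded. Then there are $\delta_j\to0$ with $\Phi(\delta_j)\to\infty$ and $\Phi\le2\Phi(\delta_j)$ on $[\delta_j,\infty)$. Put $r_j=\delta_j^{1/H}$. The measures $\M_{r_j}/\Phi(\delta_j)$ satisfy (\ref{hyp}) with $C_0=2$, and they give mass at least $1$ to $\{w_0\le1\}$. A subsequential limit $\M$ is therefore nonzero. But $\M[\mu([0,1])]=\lim\tau/\Phi(\delta_j)=0$, so $\mu=0$ almost everywhere by $\theta$-invariance. This contradicts (\ref{nondeg}).
\end{proof}

By (\ref{UI}), applied to the indicator that $\supp\mu$ meets $[-2,2]$, we obtain
\begin{equation}\label{nbhd}
\E|\{\lambda:\operatorname{dist}(\lambda,\sigma_\tau)\le2d\}|\le Cd^{1-H}\qquad(0<d\le1).
\end{equation}

\medskip\noindent\textit{The scaling limit of the environment.}
Consider all equilibrium pairs that are compatible with $B$ near the origin:
\[
\F_M(B)=\{(b,u)\in\Omega_M:\ b=B\text{ on }[-2,2]\}.
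\]
By Lemma \ref{lem:pot}(iii) and the compactness of $\Omega_M$, for every $B$
\begin{equation}\label{TV}
\{\mu|_{[0,1]}:\omega\in\F_M(B)\}\ \text{ is totally bounded in total variation.}
\end{equation}
Suprema of Borel functions over $\F_M(B)$ are universally measurable, which suffices below. A supremum over the empty set is taken to be $0$.

\begin{lemma}\label{lem:lln}
Let $f(b)$ be a Lipschitz function of $b|_{[-R,R]}\in C[-R,R]$ with $|f|\le1$. There are a number $c_f\in[-1,1]$ and integers $k_j\to\infty$, not random and not depending on $W$ or $\tau$, such that for every $M$
\[
\sup_{\omega\in\F_M(B)}\Big|\int_0^1\big(f(S_{2^{-k_j}}\theta_xB)-c_f\big)\mu(dx)\Big|\to0\quad\text{in probability.}
\]
\end{lemma}

For an event $\chi$ determined by $B$ and an interval $J$, let $\M_r^{\chi,J}$ be defined as in (\ref{Mr}), with the expectation restricted to $\chi$ and the integral restricted to $J$.

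\begin{proposition}\label{pro:lim}
There is a measure $\M_H$ on $\Omega$, depending only on $H$, with the following property. If $r_i\to0$ and $\E[\N_\tau(J);\chi_i]\to\kappa$, then $\M_{r_i}^{\chi_i,J}\to\kappa\M_H$. The measure $\M_H$ is $\theta$-invariant, satisfies (\ref{nondeg}), and
\begin{equation}\label{MH}
\M_H[\mu([0,1])]=1,\qquad\M_H[F\circ S_L]=L^{1-H}\M_H[F],\qquad u=u^*\ \text{ a.e.}
\end{equation}
\end{proposition}

Since $u=u^*$ is a function of $b$, we may regard $\M_H$ as a measure on functions $b$. This is the measure of Theorem \ref{thm:2}.

\begin{proof}
Let $\M$ be a subsequential limit. Replacing $F$ by $F\circ\theta_x$ changes $\M_r^{\chi,J}[F]$ by at most $2|x|r^H\sup|F|$, so $\M$ is $\theta$-invariant. Since $\N_\tau$ has no atoms, $\M[\mu([0,1])]=\kappa$. For $L\ge1$ put $\M^L[F]=L^{H-1}\M[F\circ S_L]$. This is the limit of $\M_{Lr_i}^{\chi_i,J}$, so it satisfies (\ref{UI}) and Lemma \ref{lem:tr}(ii) uniformly in $L$. We obtain the following principle.

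\smallskip
$(*)$ \textit{Let $G_j$ be Borel functions on $\Omega$ with $|G_j|\le2\mu([0,1])$. Suppose that $\sup_{\F_M(B)}|G_j|\to0$ in probability for every $M$. Then $\sup_{L\ge1}\M^L[|G_j|]\to0$.}

\smallskip\noindent
Indeed, by (\ref{UI}) we may restrict to $\Omega_M$, where the $G_j$ and the masses are bounded. There the inequality $|G_j|>\rho$ forces $b|_{[-2,2]}$ into a set $E_j$ with $\PP(B\in E_j)\to0$, and Lemma \ref{lem:tr}(ii) applies.

As in the theory of self-similar random measures \cite{Za}, we pass to the Palm measure $\Q[F]=\M[\int_0^1F(\theta_x\omega)\mu(dx)]$. It has mass $\kappa$. By $\theta$-invariance, for every $L\ge1$,
\[
\Q[F]=\M^L\Big[\int_0^1F(S_{1/L}\theta_x\omega)\,\mu(dx)\Big].
\]
Take $L=2^{k_j}$ and $F=f(b)-c_f$. Lemma \ref{lem:lln} and $(*)$ give $\Q[f(b)]=\kappa c_f$. So the law of $b$ under $\Q$ is determined by $\kappa$ and $H$.

Next we show that $u=u^*$. For an interval $I$ put
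\[
D(I)=\inf_{0\le c\le1}|\mu-c\mu^*|(I)\le\mu(I),\qquad G_j=\sum_{i=1}^jD\Big(\Big[\frac{i-1}j,\frac ij\Big]\Big).
\]
For a fixed pair we have $G_j\to0$, because $d\mu/d\mu^*$ can be approximated in $L_1(\mu^*|_{[0,1]})$ by continuous functions with values in $[0,1]$. Moreover $G_j$ is $1$-Lipschitz in $\mu$ and in $\mu^*$ for the total variation on $[0,1]$, and $(b,u^*)\in\F_M(B)$ whenever $(b,u)\in\F_M(B)$. By (\ref{TV}) the convergence is therefore uniform on $\F_M(B)$. On the other hand, $\M^{jR}[G_j]=R^{-1}\M[D([0,R])]$ for all $j$. By $(*)$ this number is zero for every $R$.

Using $\theta$-invariance and (\ref{nondeg}), we conclude that almost everywhere $\mu=c\mu^*$ on $\R$ with a constant $c\in(0,1]$. Take $x\in\supp\mu$. Then $u(x)=u^*(x)=b(x)$, and Lemma \ref{lem:pot}(i) gives $u-b(x)=c\,(u^*-b(x))$. If $c<1$, the inequality $u\le u^*$ yields $u^*\ge b(x)$, hence $b\ge b(x)$ on $\R$. This is excluded by (\ref{nondeg}). So $u=u^*$, and $\Q$ is determined by $\kappa$ and $H$.

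Finally $\Q$ determines $\M$, because $\mu\ne0$. Indeed, with $\pi(\omega,x)=e^{-|x|}/\int e^{-|t|}\mu(dt)$, Mecke's inversion formula \cite{Me} reads
\[
\M[F]=\int_\R\Q\big[F(\theta_{-x}\omega)\,\pi(\theta_{-x}\omega,x)\big]dx .
\]
Thus every subsequential limit equals $\kappa\M_H$ for one measure $\M_H$. Any two functions $W$ can be treated with the same $a$ and $\eta$, so $\M_H$ depends only on $H$. Self-similarity follows from (\ref{Mr2}).
\end{proof}

We denote by $\Q_H$ the Palm probability measure of $\M_H$.

\medskip\noindent\textit{Proof of Theorem \ref{thm:1}.}
(i) By (\ref{nbhd}) and the Borel--Cantelli lemma, the upper box dimension of $\sigma_\tau$ is at most $H$. Lemma \ref{lem:pot}(i) holds for every $\eta<H$. Hence $\N_\tau$ has no atoms, and the Hausdorff dimension is at least $H$ by the mass distribution principle. So $\sigma_\tau$ is compact, perfect and of measure zero.

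(ii) Let $\phi$ be the density of the absolutely continuous part of $\N'$ with respect to $\N_\tau$. Equip the pairs $(B,\lambda)$ with the finite measure $\mathbf 1_{\sigma'}(\lambda)\N_\tau(d\lambda)\PP(dB)$. Let $\omega_r$ and $\omega_r'$ be the images of the two equilibrium pairs under $S_r\theta_\lambda$. Both have $w_0=0$, and $\|b_r-b_r'\|\le Cr^{a-H}$. By (\ref{Mr2}), (\ref{UI}) and Proposition \ref{pro:lim}, the variables $\|b_r\|$ are tight, and the law of $\omega_r$ is dominated by a measure tending to $\tau\Q_H$. So the triples $(\omega_r,\omega_r',\phi(\lambda))$ converge in law along some sequence $r\to0$. In the limit
\[
b'=b,\qquad u'(0)=u(0)=0,\qquad u=u^*,\qquad\inf b=-\infty .
\]
The Lebesgue--Besicovitch theorem gives $|\N'-\phi(\lambda)\N_\tau|(I)=o(\N_\tau(I))$ for $\N_\tau$-almost every $\lambda$, as the interval $I$ centered at $\lambda$ shrinks. Hence $\mu'=\phi\mu$ in the limit, and so $u'=\phi u$. Since $u'\le u^*=u$, we get $(1-\phi)u\ge0$.

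If $\phi<1$, then $u\ge0$. If $\phi>1$, then $u\le0$ on $\C$, so $u$ is constant. In both cases $b$ is bounded below, which is impossible. Thus $\phi=1$ holds $\N_\tau$-almost everywhere on $\sigma'$, and so $\N'\ge\N_\tau$ on $\sigma_\tau\cap\sigma'$. Exchanging the two measures gives equality.

Finally let $W'=W$ and $\tau<\tau'$. By its extremal property $u_V$ increases with the mass, and the difference of the two functions is subharmonic as in the proof of Lemma \ref{lem:pot}(ii). Hence $\sigma_\tau\subset\sigma_{\tau'}$. \qed

\medskip
The passage from the environment to the kernel rests on two more lemmas.

\begin{lemma}\label{lem:ker}
Let $b$ be continuous with $|b(t)|\le M(1+|t|)^a$, where $M\ge1$.
\begin{enumerate}
\item[(i)] Every $F$ in the unit ball of $\HH(b)$ satisfies $|F(z)|^2\le\exp\{CM(1+|z|)^a\}$ on $\C$. In particular $\HH(b)$ is complete and has a reproducing kernel.
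\item[(ii)] Let $(b,u)$ be an equilibrium pair and put $\nu_m(dx)=m^{-1}\K_{mb}(x,x)dx$ for $m\ge1$. For every compact interval $I$,
\[
\nu_m(I)\le C_IM,\qquad\limsup_{m\to\infty}\nu_m(I)\le\mu^*(I).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:free}
For $\tau=1$ we have $\sup_n\E\int U(\lambda)K_n(\lambda,\lambda)\,d\lambda<\infty$.
\end{lemma}

\noindent\textit{Proof of Theorem \ref{thm:2}.}
We combine a pointwise upper bound on the kernel with equality of the total masses, as is done for Bergman kernels in \cite{Be}. We then leave the diagonal by Lubinsky's comparison inequality \cite{Lu}.

Let $\nu_m^A$ be the restriction of $\nu_m$ to $\{x:mw(x)\le A\}$. For $m=L^H$ we have $\K_{mS_Lb}(s,t)=L\K_b(Ls,Lt)$. Hence (\ref{MH}) and $\theta$-invariance give
\begin{equation}\label{nuA}
\M_H[\nu_m^A(I)]=|I|\,\M_H[\K_b(0,0);w_0\le A].
\end{equation}
For $m\ge A$, Lemmas \ref{lem:pot}(i) and \ref{lem:ker}(ii) give $\nu_m^A(I)\le\Lambda_C$, with $C$ depending only on $I$. We let $m\to\infty$, using the reverse Fatou lemma and $\mu^*=\mu$, and then let $A\to\infty$. This gives
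\begin{equation}\label{le1}
\M_H[\K_b(0,0)]\le1.
\end{equation}

Now take $\tau=1$ and $r=n^{-1/H}$. We attach to $S_r\theta_\lambda(V,u_V)$ the kernel $k(s,t)=rK_n(\lambda+rs,\lambda+rt)$. It is real, symmetric and continuous, and
\begin{equation}\label{k}
e^{b/2}k(\cdot,t)\in\HH(b),\qquad\int k(s,t)^2ds\le k(t,t)\qquad(t\in\R).
\end{equation}
By the reproducing property, every kernel satisfying (\ref{k}) also satisfies
\begin{equation}\label{Lub}
\int\big(k(s,t)-\K_b(s,t)\big)^2ds\le\K_b(t,t)-k(t,t).
\end{equation}
In particular $k(t,t)\le\K_b(t,t)$. By Lemma \ref{lem:ker}(i), Montel's theorem and Fatou's lemma, the triples $(b,u,k)$ with $(b,u)\in\Omega_M$ and $k$ a symmetric kernel satisfying (\ref{k}) form a compact set. So the measures $\M_r$, extended to triples, are still relatively compact, and their limits are $\theta$-invariant.

Since $r^{H-1}=1/(nr)$, the identity $\int K_n(\lambda,\lambda)d\lambda=n$ and Lemma \ref{lem:free} read
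\[
\M_r[k(0,0)]=1,\qquad\M_r[w_0\,k(0,0)]\le C.
\]
Separating the cases $w_0\le e^{2C\|b\|}$ and $w_0>e^{2C\|b\|}$, we find that $k(0,0)e^{C\|b\|}\le\Lambda_{C'}+k(0,0)w_0^{1/2}$. Together with (\ref{UI}), this shows that convergence of the measures extends to all continuous $F$ with
\begin{equation}\label{dom}
|F|\le C\,k(0,0)\,e^{C\|b\|}.
\end{equation}

Let $\M$ be a subsequential limit. Its projection on $\Omega$ is $\M_H$, and $\M[k(0,0)]=1$. By (\ref{le1}) and (\ref{Lub}), $k(0,0)=\K_b(0,0)$ almost everywhere, and $\PP_H$ has mass one. By $\theta$-invariance and continuity $k(t,t)=\K_b(t,t)$ for all $t$, and then $k=\K_b$ by (\ref{Lub}). The same holds for limits of the smaller measures $\M_r^{\chi,J}$. So Proposition \ref{pro:lim} gives, for any events $\chi_n$ and any $F$ as in (\ref{dom}),
\[
\M_r^{\chi_n,J}[F]-\E[\N(J);\chi_n]\,\bar F\to0,\qquad\bar F=\M_H[F(b,u^*,\K_b)].
\]
Put $T_n=(nr)^{-1}\int_JF\,d\lambda$. Take for $\chi_n$ first the event $\{T_n>\N(J)\bar F\}$ and then its complement. We get
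\begin{equation}\label{L1}
\E|T_n-\N(J)\bar F|\to0.
\end{equation}
The choice $F=\int f(t)\det\{k(t_i,t_j)\}_{i,j=0}^l\,dt$ gives (i). It satisfies (\ref{dom}) because, by (\ref{k}) and Lemma \ref{lem:ker}(i), $k(s,t)^2\le\K_b(s,s)k(t,t)$. The choice $F=k(0,0)g(b)$, with $g$ bounded and continuous, gives (ii).

To prove (iii), note that
\[
(\nu_m(I)-\mu(I))_+\le(\nu_m^A(I)-\mu(I))_++(\nu_m-\nu_m^A)(I).
\]
The first term on the right tends to zero in $L_1(\M_H)$ by Lemma \ref{lem:ker}(ii) and dominated convergence. By (\ref{nuA}), the integral of the second is $|I|\,\PP_H(w_0>A)$. Since $\nu_m(I)$ and $\mu(I)$ have the same integral $|I|$, we conclude that $\nu_m(I)\to\mu(I)$ in $L_1(\M_H)$ for every $I$. As $\mu$ has no atoms, for bounded continuous $g$ and $m=L^H$ we obtain
\begin{align*}
\PP_H\Big[g\Big(L^{-H}\int_{-L}^L\K_b(t,t)dt\Big)\Big]&=\M_H\Big[\int_0^1g\big(\nu_m([x-1,x+1])\big)\nu_m(dx)\Big]\\
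&\to\Q_H\big[g(\mu([-1,1]))\big].
\end{align*}
Under $\Q_H$ the origin lies in $\supp\mu$, so $0<\mu([-1,1])<\infty$. \qed

\medskip\noindent\textit{Proof of Corollary \ref{cor:1}.}
Take $F=\sum_{l\ge0}\frac{(-1)^l}{l!}\int_{[0,s]^l}\det\{k(t_i,t_j)\}_{i,j=0}^l\,dt$ and $J=\R$, so that $T_n=E_n(s)$. This function is continuous by Hadamard's inequality. For a projection kernel it equals $k(0,0)$ times a hole probability, so it lies in $[0,k(0,0)]$. We may therefore truncate $F$ to this range and apply (\ref{L1}). \qed

\section{Auxiliary results}\label{sec:3}

We write $|h|_{\rm CM}$ for the Cameron--Martin norm of fBm. It is finite if $h(0)=0$ and $h$ differs by a constant from a smooth compactly supported function. The following properties of fBm are proved in the Appendix.

\begin{proposition}\label{pro:fbm}
On a suitable probability space the following holds.
\begin{enumerate}
\item[(i)] $B=\sum_{k\ge0}D_k$ with independent continuous Gaussian processes $D_k$ vanishing at $0$. There are seminorms $\Theta_k$ of $D_k$ with $\PP(\Theta_k>s)\le Ce^{-cs^2}$ uniformly in $k$, such that, with $\Theta=\sup_k\Theta_k/(k+1)$,
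\[
\osc D_k\le C2^{kH}\Theta_k,\qquad\|B\|+\|B-D_0\|_{C^2[-2,2]}\le C\Theta .
\]
\item[(ii)] Every $y\in C^2[-2,2]$ with $y(0)=0$ lies in the Cameron--Martin space of $D_0|_{[-2,2]}$, with norm at most $C\|y\|_{C^2}$.
\item[(iii)] For disjoint compact intervals $J_1,J_2$ there are independent fBms $B^1,B^2$ such that $B-B^i$ is smooth near $J_i$.
\item[(iv)] $\sum_{k}\max_{[-R,R]}|S_{2^{-k}}h|^2\le C_R|h|_{\rm CM}^2$.
\item[(v)] Let $\A\subset C(\R)$ be closed and convex with $\PP(B\in\A)>0$. Let $F$ be bounded and continuous with $|F(b+h)-F(b)|\le\Lambda|h|_{\rm CM}$. Conditionally on $B\in\A$, the variable $F(B)$ differs from its mean by more than $s$ with probability at most $2e^{-s^2/2\Lambda^2}$.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof of Lemma \ref{lem:tr}.}
For fixed $\lambda$, the process $\beta$ is an fBm and $w_0$ is a function $w_\lambda(\beta)$ of it. By (\ref{uV}),
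\begin{equation}\label{lip}
|w_\lambda(\beta+h)-w_\lambda(\beta)|\le\osc h,\qquad w_\lambda(\beta+h)\le w_\lambda(\beta)\ \text{ if }h\ge h(0)=0 .
\end{equation}
By Fubini's theorem, $\M[F(\beta);w_0\le A]=\E[F(B)\zeta_A(B)]$, where $\zeta_A(\beta)$ is a constant multiple of $|\{\lambda:w_\lambda(\beta)\le A\}|$. By (\ref{hyp}) and (\ref{lip}),
\[
\E\zeta_A(B)\le CA^p,\qquad\zeta_A(\beta)\le\zeta_{A+\osc h}(\beta+h).
\]
Write $B=X+Y$ with $X=D_k$, and let $m$ be at least the median of $\osc X$. Replace $X$ by an independent copy $X'$ and average over the event $\osc X'\le m$. This gives
\begin{equation}\label{resample}
\zeta_A(B)\,\mathbf 1\{\osc X\le m\}\le2\,\E[\zeta_{A+2m}(B)\mid Y].
\end{equation}
The right side is independent of $X$ and has mean at most $C(A+m)^p$.

(i) Apply (\ref{resample}) on the events $\{s+i<\Theta_k\le s+i+1\}$ and sum over $i\ge0$. We get $\E[\zeta_A;\Theta_k>s]\le CA^p2^{kHp}e^{-cs^2}$. Replace $s$ by $(k+1)s$ and sum over $k$. For $s\ge1$, and hence for all $s\ge0$, this gives
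\begin{equation}\label{Theta}
\E[\zeta_A;\Theta>s]\le CA^pe^{-cs^2}.
\end{equation}
Now (i) follows from Proposition \ref{pro:fbm}(i) and $\|b\|\le\|\beta\|+C$.

(ii) Take $X=D_0$. By (\ref{resample}),
\[
\E[\zeta_A;\Theta\le s,\ B\in E]\le C_{A,s}\sup\{\PP(D_0+y\in E):\ y(0)=0,\ \|y\|_{C^2[-2,2]}\le Cs\}.
\]
Choose $C_1$ with $\PP(\|Y\|_{C^2[-2,2]}\le C_1)\ge1/2$. By Proposition \ref{pro:fbm}(ii), the Cameron--Martin formula and the Schwarz inequality, $\PP(D_0+y\in E)^2\le C_s\PP(D_0+y'\in E)$ whenever $y'(0)=0$ and $\|y'\|_{C^2}\le C_1$. Averaging $y'$ over the law of $Y$ gives $\PP(D_0+y\in E)^2\le2C_s\PP(B\in E)$. With (\ref{Theta}) this proves (ii).

(iii) Let $E$ be the event in question, and put
\[
G=\{w_0\le A,\ b(x)\ge1\text{ for }2\le|x|\le L\}.
\]
Take a smooth $h$ with $h(0)=0\le h\le2A+1$ and $h=2A+1$ outside $(-2,2)$. Let $\xi$ be the Gaussian linear functional of $\beta$ associated with $h$. By (\ref{lip}), the shift $\beta\mapsto\beta+h$ maps $E$ into $G$ and changes $w_0$ by at most $2A+1$. The Cameron--Martin formula, applied for each $\lambda$, therefore gives
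\[
\M(E)^2\le\M[e^{\xi};E]\,\M[e^{-\xi};E]\le e^{|h|^2_{\rm CM}}\,\M(w_0\le3A+1)\,\M(G)\le C_A\M(G).
\]
It remains to bound $\M(G)$. Let $G_s=G\cap\{\|b\|\le s\}$. The set of $x\in[0,L]$ with $\theta_x\omega\in G_s$ has diameter at most $2$, since two such points $x,y$ at a larger distance would satisfy $b(x)>b(y)>b(x)$. If this set is not empty, then $w_0\le A+CsL^a$ by Lemma \ref{lem:pot}(i). By $\theta$-invariance and (\ref{hyp}),
\[
L\,\M(G_s)\le2\,\M(w_0\le A+CsL^a)\le C_{A,s}L^{a\gamma}.
\]
Hence $\M(G)\le CA^pe^{-cs^2}+C_{A,s}L^{a\gamma-1}$ for every $s$. Since $a\gamma<1$, this proves (iii). \qed

\medskip\noindent\textit{Proof of Lemma \ref{lem:lln}.}
\textit{Step 1: a convex event.} For $T\ge1$ put $\Gamma_T(b)=-\sup v(0)$, where $v$ ranges over the subharmonic functions with
\[
v(z)\le T\log(2+|z|)\ \text{ on }\C,\qquad v\le b\ \text{ on }[-1/T,1/T].
\]
The functional $\Gamma_T$ is convex, and it is $1$-Lipschitz for the maximum norm on $[-1/T,1/T]$. So $\A(T,\delta)=\{b:\Gamma_T(b)\le\delta,\ \|b\|\le T\}$ is closed and convex. We claim that
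\begin{equation}\label{PA}
\PP(B\in\A(T,\delta))\le C_T\delta^\gamma\qquad(\delta\le1).
\end{equation}
Let $I=[0,1/(2T)]$ and $\tilde W=T'\operatorname{dist}(\cdot,I)^a$, with $T'$ large in terms of $T$. Suppose that $y\in I$ and $\theta_yB\in\A(T,\delta)$, and let $v$ be admissible for $\theta_yB$. Then $B(y)+v(\cdot-y)\le B+\tilde W$ on $\R$. This is clear for $|t-y|\le1/T$. For the other $t$ it follows from $T\log(2+|t-y|)+T(1+|t-y|)^a\le\tilde W(t)$. By the extremal property of $u_V$, we get $U(y)\le\delta$ for the potential $\tilde W+B$ and the mass $T/2$. Integrating over $y\in I$ and using Proposition \ref{pro:vol} proves (\ref{PA}).

For a large integer $q$ put $\e=2^{-q}$ and $\A_q=\A(T_q,q\e^H)$, where $T_q\to\infty$ so slowly that $C_{T_q}\le q$. Then $\PP(B\in\A_q)\le q^{1+\gamma}\e^{1-H}$.

\textit{Step 2: concentration across scales.} Put $f_k(b)=f(S_{2^{-k}}b)$ and $c_{k,q}=\E[f_k(B)\mid B\in\A_q]$. If the condition has probability zero we set $c_{k,q}=0$, and the estimate below is trivial. Define
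\[
\Psi_q(b,b')=\frac1q\sum_{k=1}^q\big(f_k(b)-c_{k,q}\big)\big(f_k(b')-c_{k,q}\big).
\]
For fixed $b'$ this function has conditional mean zero. By Proposition \ref{pro:fbm}(iv) and the Schwarz inequality, its Cameron--Martin Lipschitz constant is at most $Cq^{-1/2}$.

Let $J_1,J_2\subset[0,1]$ be disjoint closed intervals with rational endpoints, and take $B^1,B^2$ from Proposition \ref{pro:fbm}(iii). Call a pair $(y_1,y_2)\in(\e\mathbb Z\cap[0,1])^2$ \emph{bad} if
\[
\theta_{y_1}B^1\in\A_q,\qquad\theta_{y_2}B^2\in\A_q,\qquad|\Psi_q(\theta_{y_1}B^1,\theta_{y_2}B^2)|>q^{-1/4}.
\]
By independence and Proposition \ref{pro:fbm}(v), the number $Y_q$ of bad pairs satisfies $\E Y_q\le Cq^{2+2\gamma}\e^{-2H}e^{-c\sqrt q}$. Hence
\begin{equation}\label{bad}
(q\e^H)^2\,Y_q\to0\quad\text{almost surely.}
\end{equation}

\textit{Step 3: the support lies in the convex event.} In Steps 3 and 4, constants may depend on the sample, $M$, $f$ and the intervals $J_i$, but not on $q$ or on $(b,u)\in\F_M(B)$. We claim that for large $q$
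\begin{equation}\label{cover}
x\in J_i\cap\supp\mu,\ \ |y-x|\le\e\quad\Longrightarrow\quad\theta_yB^i\in\A_q,\ \ \mu([y,y+\e])\le q\e^H.
\end{equation}
First, $\|S_\e\theta_xb\|\le C\sqrt q$. For increments of $b$ inside $[-2,2]$ this follows from the modulus of continuity $C|s-t|^H\log^{1/2}(2+|s-t|^{-1})$ of $B$. The other increments contribute at most $CM\e^{a-H}$. Lemma \ref{lem:pot}(i), applied to $S_\e\theta_x(b,u)$, now bounds $w(y)$ and $\mu([y,y+\e])$ by $C\sqrt q\,\e^H$.

Next put $u_1(z)=2\int_{-2}^2\log|z-t|\mu(dt)$. The function $u-u_1$ is harmonic and bounded by $C$ in $\{|z|<2\}$. So near $J_i$ we can write $B^i=u_1+g+w$ with $\|g\|_{C^2}\le C$. Consider the subharmonic function
\[
v(z)=u_1(y+z)-u_1(y)-w(y)+\log|1+g'(y)z|+C'\log|1-z^2|.
\]
For real $s$ we have $\log|1+s|\le s+s^2/2$, and $\log(1-t^2)\le-t^2$ for $|t|<1$. If $C'$ is large, the last two terms of $v(t)$ are therefore at most $g(y+t)-g(y)$ on a fixed neighborhood of $t=0$. Since $w\ge0$, we get $v\le\theta_yB^i$ there. Also $v\le C\log(2+|z|)$, $v(0)=-w(y)$ and $\|\theta_yB^i\|\le C$. As $T_q\to\infty$, this proves (\ref{cover}).

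\textit{Step 4: conclusion.} If $x\in J_i$ and $y=\e\lfloor x/\e\rfloor$, then
\[
|f_k(\theta_xB)-f_k(\theta_yB^i)|\le\min\big\{2,\ C2^{-k(1-H)}+C2^{(k-q)H}\sqrt q\big\}.
\]
The average of the right side over $k\le q$ tends to zero. By (\ref{bad}) and (\ref{cover}), the integral of $|\Psi_q(\theta_{x_1}B,\theta_{x_2}B)|$ over $J_1\times J_2$ with respect to $\mu\otimes\mu$ therefore tends to zero, almost surely and uniformly on $\F_M(B)$. Finitely many such rectangles cover the part of $[0,1]^2$ where $|x_1-x_2|\ge\rho$, and the rest has measure at most $C\rho^\eta$. Put
\[
I_{k,q}(\omega)=\int_0^1\big(f_k(\theta_xB)-c_{k,q}\big)\mu(dx).
\]
Since $q^{-1}\sum_kI_{k,q}^2=\iint\Psi_q\,d\mu\,d\mu$, this average tends to zero almost surely, for all $\omega\in\F_M(B)$ at once.

By (\ref{TV}) there is a finite $\rho$-net $\omega_1,\dots,\omega_N$ in total variation, not depending on $k$ or $q$. Then $\sup_\omega I_{k,q}^2\le2\sum_iI_{k,q}(\omega_i)^2+8\rho^2$. Hence
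\[
\frac1q\sum_{k=1}^q\sup_{\F_M(B)}I_{k,q}^2\to0
\]
almost surely. The convergence also holds in mean, because $|I_{k,q}|$ is bounded by a nonrandom multiple of $M$. So for every $j$ we can choose $q_j\ge2j$ and $k_j\in(q_j/2,q_j]$ with $\E\sup_{\F_j(B)}I_{k_j,q_j}^2\le1/j$. The sets $\F_M(B)$ increase with $M$. It remains to pass to a subsequence along which $c_{k_j,q_j}$ converges, and to call the limit $c_f$. \qed

\medskip\noindent\textit{Proof of Lemma \ref{lem:ker}.}
(i) Let $\mathcal P$ denote the Poisson extension from $\R$ to both half-planes. Since $F$ has order less than one, $\log|F|^2\le\mathcal P\log|F|^2$. Jensen's inequality then gives
\begin{equation}\label{poisson}
\log|F(z)|^2\le\mathcal Pb(z)+\log\mathcal P(|F|^2e^{-b})(z)\le\mathcal Pb(z)-\log(\pi|\Im z|).
\end{equation}
We have $\mathcal Pb\le CM(1+|z|)^a$. Averaging (\ref{poisson}) over a unit disc proves the bound. Completeness follows from Montel's theorem and Fatou's lemma.

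(ii) Prescribe $N$ zeros, counted with multiplicity. The functions in $\HH(mb)$ having these zeros form a subspace of codimension at most $N$. Therefore
\begin{equation}\label{codim}
\int_I\K_{mb}(x,x)dx\le N+|I|\sup_F\max_I|F|^2e^{-mb},
\end{equation}
where $F$ ranges over the unit ball of the subspace. Let $x_0$ be the center of $I$. Place $N=\lceil C_IMm\rceil$ zeros at $x_0$. By (i) and the Schwarz lemma in the disc of radius $|I|$ about $x_0$, the supremum is at most $1$ if $C_I$ is large. This proves the first bound.

For the second, let $I'=(x_0-R,x_0+R)\supset I$ and $\rho>0$. Choose $N_m$ zeros in $I'$ whose counting measures, divided by $m$, converge weakly to $\mu^*|_{I'}+\rho\delta_{x_0}$. We claim that the supremum in (\ref{codim}) tends to zero.

Take any nonzero admissible $F_m$ and put $v_m=m^{-1}\log|F_m|^2$. These functions are locally uniformly bounded above. We use the compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{Ho}. Along a subsequence, either $v_m\to-\infty$ locally uniformly, in which case we are done, or $v_m$ converges in $L_{1,\rm loc}$ to a subharmonic $v$ with
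\[
\limsup\max_I(v_m-b)\le\max_I(v-b).
\]
By (\ref{poisson}), $v\le\mathcal Pb$. So $v$ is a minorant of $b$, and $v\le u^*$. In the disc $|z-x_0|<R$ we have $\Delta(v-u^*)\ge4\pi\rho\delta_{x_0}$. The maximum principle gives $v-u^*\le2\rho\log(|z-x_0|/R)$ there. Hence $\max_I(v-b)<0$, which proves the claim.

Thus $\limsup\nu_m(I)\le\mu^*(I')+\rho$. It remains to let $I'$ shrink to $I$ and $\rho\to0$. \qed

\medskip\noindent\textit{Proof of Lemma \ref{lem:free}.}
For a function $Q$ on $\R$ put
\[
Z_n[Q]=\int_{\lambda_1<\dots<\lambda_n}\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_ie^{-nQ(\lambda_i)}d\lambda_i .
\]
By Jensen's inequality, $n\int UK_n(\lambda,\lambda)d\lambda\le\log Z_n[u_V]-\log Z_n[V]$. So it suffices to prove that
\begin{equation}\label{Zn}
\log Z_n[u_V]\le-n^2\mathcal E(\N)+n\log2\pi,\qquad\log Z_n[V]\ge-n^2\mathcal E(\N)-X_n,
\end{equation}
with a random $X_n\ge0$ such that $\E X_n\le Cn$.

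For the upper bound we use the following form of the strong Szeg\H o theorem \cite{Jo88}. If $\varphi$ is a real continuous function on the unit circle with Fourier coefficients $\varphi_k$ and $\varphi_0=0$, then every Toeplitz determinant of $e^\varphi$ satisfies $\mathsf D_n(e^\varphi)\le\exp\sum_{k\ge1}k|\varphi_k|^2$.

Write $\Sigma(\nu)=\iint\log|x-y|\,d\nu\,d\nu$. Since $V=u_V$ on $\sigma$, we have $\mathcal E(\N)=\Sigma(\N)+\ell_V$. Substitute $\lambda=\tan(\vartheta/2)$ and $z=e^{i\vartheta}$, so that
\[
2|\lambda-\lambda'|=|z-z'|(1+\lambda^2)^{1/2}(1+\lambda'^2)^{1/2},\qquad2\,d\lambda=(1+\lambda^2)\,d\vartheta .
\]
Let $\tilde\N$ be the image of $\N$, and put $\varphi(z)=-2n\int\log|z-z'|\tilde\N(dz')$. All powers of $2$ and of $1+\lambda^2$ cancel, and we obtain
\[
Z_n[u_V]\,e^{n^2\mathcal E(\N)}=(2\pi)^n\mathsf D_n(e^\varphi)\,e^{n^2\Sigma(\tilde\N)}.
\]
Since $\varphi_0=0$ and $\sum_{k\ge1}k|\varphi_k|^2=-n^2\Sigma(\tilde\N)$, the first bound in (\ref{Zn}) follows.

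For the lower bound put $r=n^{-1/H}$. Let $\nu$ be the convolution of $n\N$ with the uniform law on $[-r,r]$, and let $\varrho$ be its density. By concavity and translation invariance of $\Sigma$ on measures of a given mass, $\Sigma(\nu)\ge n^2\Sigma(\N)$. Cut $\nu$ into $n$ consecutive pieces $\nu_j$ of unit mass, and let $I_j$ be the convex hull of $\supp\nu_j$. We apply Jensen's inequality with respect to $\nu_1\otimes\dots\otimes\nu_n$ and use $\Sigma(\nu_j)\le\log|I_j|$. This gives
\[
\log Z_n[V]\ge n^2\Sigma(\N)-n\int V\,d\nu-\int\log(r\varrho)\,d\nu-\sum_j\log(|I_j|/r).
\]
For $|x-\lambda|\le r$, both $n|V(x)-V(\lambda)|$ and $r\varrho(x)$ are at most $C\|S_r\theta_\lambda V\|$, the latter by Lemma \ref{lem:pot}(i). So the second bound in (\ref{Zn}) holds with
\[
X_n=Cn\int\|S_r\theta_\lambda V\|\,\N(d\lambda)+\int_r^\infty\#\{j:|I_j|>s\}\,\frac{ds}s .
\]
The first term has mean at most $Cn$ by (\ref{Mr2}) and (\ref{UI}). For $s\ge r$, the left endpoints of the intervals with $|I_j|>s$ are $s$-separated and lie within distance $r$ of $\sigma$. Their expected number is at most $Cs^{-H}$, by (\ref{nbhd}) for $s\le1$ and by (\ref{diam}) for $s>1$. So the second term has mean at most $Cr^{-H}=Cn$. \qed

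\section{Appendix}

\noindent\textit{Proof of Lemma \ref{lem:pot}.}
We use two classical facts on subharmonic functions of order less than one \cite{HK}. The Phragm\'en--Lindel\"of principle shows that every minorant of $b$ is at most $\mathcal Pb$. Hadamard's representation gives the equality in (i).

(i) Let $x\in\supp\mu$ and $|z-x|=2\rho$. Since $\mathcal P(|\cdot-x|^s)(z)\le C_s|z-x|^s$ for $0<s<1$,
\[
u(z)-u(x)\le\mathcal Pb(z)-b(x)\le C\|b\|\rho^\eta(1+|x|+\rho)^{a-\eta}.
\]
Jensen's formula gives the bound on $\mu$ for such $x$, and hence for all $x$. With $d=|z-z'|$,
\[
u(z)-u(z')\le2\int\log\Big(1+\frac d{|z'-t|}\Big)\mu(dt)=2\int_0^\infty\mu\{t:|t-z'|<s\}\,\frac{d}{s(s+d)}\,ds .
\]
Inserting the bound on $\mu$ completes the proof of (i).

(iii) We use the standard comparison argument for obstacle problems (see e.g.\ \cite[Remark 3.3]{CF}). In the disc $|z|<2$, the open set $\{u>u'\}$ does not meet $\supp\mu'$. So $(u-u')_+$ is subharmonic in the disc, and so is $(u'-u)_+$. Hence $4\pi|\mu-\mu'|\le\Delta|u-u'|$. It remains to integrate against a smooth cutoff function.

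(ii) The upper regularization $u^*$ of the supremum of all minorants is subharmonic and is at most the continuous function $\mathcal Pb$. So it is the largest minorant. Consider a disc that misses $\R$, or a small disc centered at a real point where $u^*<b$. The harmonic modification of $u^*$ in this disc is again a minorant, so $u^*$ is harmonic there. Thus $(b,u^*)$ is an equilibrium pair. As in (iii), $u^*-u=(u^*-u)_+$ is subharmonic, which means that $\mu^*\ge\mu$. We note also that $u^*(z)$ is upper semicontinuous on each $\Omega_M$ by compactness, so it is a Borel function of $\omega$. \qed

\medskip\noindent\textit{Proof of Proposition \ref{pro:fbm}.}
For general facts on Gaussian measures we refer to \cite{Bo}. Let $\Xi$ be white noise on $\R\times(0,\infty)$, and let $\psi\ge0$ be a nonzero smooth function supported in $(-1,1)$. The process
\begin{equation}\label{wav}
B(x)=\iint\Big(\psi\Big(\frac{x-y}s\Big)-\psi\Big(\frac{-y}s\Big)\Big)s^{H-1}\,\Xi(dy,ds)
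\end{equation}
has finite variance and stationary increments, and it is $H$-self-similar. So it is an fBm once $\psi$ is normalized. The contribution of a region of the half-plane is smooth on an interval if the bumps from that region which meet the interval have widths $s$ bounded below.

(i) Let $\mathcal D_k=\{s\le2^k,\ |y|\le5\cdot2^k\}$ for $k\ge0$, and $\mathcal D_{-1}=\emptyset$. Let $D_k$ be the contribution of $\mathcal D_k\setminus\mathcal D_{k-1}$. The process $S_{2^k}D_k$ is constant outside $[-6,6]$. For $k\ge1$ its law does not depend on $k$, and it is smooth on $[-2,2]$. Let $\Theta_k$ be its $\eta$-H\"older seminorm, plus its $C^2[-2,2]$ norm when $k\ge1$. The tail bound is Fernique's theorem, and the bound on $\osc D_k$ is clear. Treating separately the increments inside $[-2^{k+1},2^{k+1}]$ and the others, we get $\|D_k\|\le C2^{-k(a-H)}\Theta_k$. For $k\ge1$ we also have $\|D_k\|_{C^2[-2,2]}\le C2^{-k(1-H)}\Theta_k$. Summing over $k$ proves (i).

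(ii) On $[-2,2]$, the process $D_0$ has the increments of a stationary process with spectral density
\[
c\int_0^1s^{2H}|\hat\psi(s\xi)|^2ds\ge c'(1+|\xi|)^{-1-2H}.
\]
The Cameron--Martin space of that process contains the Sobolev space of order $H+1/2<2$. It therefore contains a compactly supported $C^2$ extension of $y$, with the required bound on the norm.

(iii) Let $x_0$ separate $J_1$ from $J_2$, and let $\Xi'$ be an independent copy of $\Xi$. Define $B^i$ by (\ref{wav}), using $\Xi$ when $y$ is on the same side of $x_0$ as $J_i$, and $\Xi'$ otherwise.

(iv) The function $h$ is given by (\ref{wav}) with $\Xi$ replaced by a function $g$ with $\|g\|_{L_2}=|h|_{\rm CM}$. Let $g_j$ be the $L_2$ norm of $g$ on $\{2^{-j}\le s<2^{1-j}\}$. The Schwarz inequality gives $|h(x)|\le C\sum_jg_j2^{-jH}\min\{1,2^j|x|\}$. Therefore
\[
\max_{[-R,R]}|S_{2^{-k}}h|\le C_R\sum_jg_j\min\{2^{(k-j)H},2^{(j-k)(1-H)}\},
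\]
and Young's inequality for convolutions gives (iv).

(v) Expand $B$ in independent standard Gaussian coordinates $\xi_1,\xi_2,\dots$. Gaussian measures are log-concave, so $\PP(B\in\A\mid\xi_1,\dots,\xi_N)$ is a log-concave function on $\R^N$. Caffarelli's theorem \cite{Ca} states that a probability measure with a log-concave density with respect to the standard Gaussian measure on $\R^N$ is a $1$-Lipschitz image of that measure. Hence the Gaussian concentration inequality holds, with the same constant, for the law of $B$ tilted by this function. By martingale convergence, the tilted laws tend to the conditional law in total variation as $N\to\infty$. \qed

\medskip\noindent\textit{Reduction to (\ref{W}).}
Let $W$ satisfy C2, so that $W\ge c|\lambda|^a-C$. For $\ell\ge1$ put $W_\ell=W$ on $[-\ell,\ell]$, and $W_\ell(\lambda)=W(\pm\ell)+c(|\lambda|^a-\ell^a)$ for $\pm\lambda>\ell$. Then $W_\ell$ satisfies (\ref{W}), with a lower bound that does not depend on $\ell$. So there is an almost surely finite $\ell_0\ge1$ such that, for $\ell>\ell_0$, both $W+B$ and $W_\ell+B$ exceed
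\[
\max_{[-1,1]}V+(2\tau+2)\log(1+2|\lambda|)\qquad\text{for }|\lambda|\ge\ell_0 .
\]
By the second bound in (\ref{uV}), which does not use (\ref{W}), both minimizers are supported in $[-\ell_0,\ell_0]$. Hence they coincide.

Now let $\tau=1$. Expansion in Legendre polynomials gives $|P(\lambda)|^2\le n^2(1+2|\lambda|)^{2n}\int_{-1}^1|P|^2$ for $\deg P<n$. So in both models $K_n(\lambda,\lambda)\le n^2(1+2|\lambda|)^{-2n}$ for $|\lambda|\ge\ell_0$. The two eigenvalue laws agree when conditioned on $[-\ell_0,\ell_0]^n$, so their total variation distance is exponentially small in $n$. The left side of (\ref{main}) is the mean of a statistic bounded by $n^l\sup|f|$. The statistics in Theorem \ref{thm:2}(ii) and Corollary \ref{cor:1} are bounded, and the two potentials agree near $[-\ell_0,\ell_0]$. Since $\PP(\ell_0\ge\ell)\to0$ as $\ell\to\infty$, all our statements for $W$ follow from those for $W_\ell$. \qed

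\end{document}
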